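# The recurrent states of BMAP/G/∞ queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite-server queue with a finite-phase batch Markovian arrival process (BMAP) and a service time distribution of unbounded support. We ask which queue lengths recur at arbitrarily large times. We first give an integral test that decides this for each state, with no moment or regularity assumption. We then show that a service time distribution with finite mean makes all states recurrent or all states transient, for every BMAP, if and only if its mean residual life is bounded. In the multiclass case, the possible sets of transient states are exactly the sets of lattice points of convex lower sets. Each of them occurs with batch Poisson arrivals and a suitable light-tailed service time distribution.

## 1 Introduction

An infinite-server queue can be unstable when its customers arrive in large batches. For batch Poisson arrivals and exponential service times, Cong [2] showed that stability is equivalent to a finite logarithmic moment of the batch size. Yajima, Phung-Duc and Masuyama [13] extended this result to batch Markovian arrival processes (BMAPs) with one or several classes. Mehra and Taylor [10] treated networks with batch Poisson arrivals. These results do not say whether an unstable queue still returns to a given state.

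For Markovian models, the recurrence problem has been studied through branching processes with immigration. Li, Chen and Pakes [6] gave a recurrence criterion in continuous time for immigration at Poisson epochs. Zerner [14] gave a criterion in an i.i.d. random environment, under boundedness assumptions and a regularity condition on the immigration tail. Alsmeyer, Buraczewski and Iksanov [1] obtained tail conditions for random difference equations.

As for general service times, the empty periods of a queue with Poisson arrival epochs form the uncovered set of a random covering. This set was studied by Mandelbrot [8], Shepp [12], and Fitzsimmons, Fristedt and Shepp [3]. Gallo and Garcia [4] gave sufficient conditions for covering from the epochs of a discrete renewal process.

The work closest to ours is that of Popov [11], who determined the recurrent states of the M/G/∞ queue with single arrivals. He observed that recurrent and transient states can coexist, which in his model requires an infinite mean service time. His proof uses the Poisson distribution of the queue length, a property that is lost with batches or modulation.

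Yajima et al. [13] conjectured that light-tailed service times behave like exponential ones with respect to stability. They noted that the joint queue length process is then no longer Markovian. Its states therefore need not all be of the same type, and this raises two questions that, to our knowledge, have not been considered. Which service time distributions force all states to have the same type? When the types differ, what can the set of transient states be?

We answer these questions for finite-phase arrival processes and service time distributions of unbounded support.

- Theorems 3.1 and 5.1 give a necessary and sufficient condition for the recurrence of each state. They contain Popov's test. They also separate null recurrence from transience in the BMAP/M/∞ queue of [13].
- Theorem 4.1 concerns service time distributions with finite mean. If the mean residual life is bounded, all states have the same type. Otherwise, every positive integer is the lower limit of the queue length for some batch Poisson input.
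- Theorem 5.2 shows that monotonicity and convexity are the only constraints on the set of transient states of a multiclass queue, even with light-tailed service times.

Section 2 introduces the model. Sections 3 and 4 treat a single class, Section 5 treats several classes, and Section 6 concludes. The basic probability estimate is proved in Appendix A.

## 2 Model Description

Customers arrive according to a BMAP $\{\boldsymbol D(k);k\in\mathbb Z_+\}$ [7]. Its background Markov chain $\{J(t)\}$ has state space $\mathbb D=\{1,\dots,d\}$ and irreducible generator $\boldsymbol D=\sum_{k\ge0}\boldsymbol D(k)$. For $k\in\mathbb N=\{1,2,\dots\}$, the nonnegative matrix $\boldsymbol D(k)$ contains the rates of the transitions that bring a batch of size $k$. These matrices are not all zero. The off-diagonal elements of $\boldsymbol D(0)$ are the rates of transitions without arrivals.

Let $\boldsymbol e$ be the column vector of ones and $\boldsymbol\varpi$ the stationary probability vector of $\boldsymbol D$. Put
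$$
\lambda(k)=\boldsymbol\varpi\boldsymbol D(k)\boldsymbol e\quad(k\in\mathbb N),\qquad q=\max_{i\in\mathbb D}|D_{i,i}(0)|.
$$
Then $\sum_k\lambda(k)\le q$. The case $d=1$ is a batch Poisson process.

The service times are i.i.d., are independent of the BMAP, and have a distribution function $G$ on $[0,\infty)$. Throughout the paper we assume that the support is unbounded:
$$
\overline G(s):=1-G(s)>0\qquad\text{for all }s\ge0. \tag{2.1}
$$

Let $L(t)$ be the right-continuous number of customers at time $t$. We take $L(0)=0$, since finitely many initial customers eventually leave. We write $\mathsf P_i$ and $\mathsf E_i$ for probability and expectation given $J(0)=i$.

A state $\ell\in\mathbb Z_+$ is called *recurrent* if $\{t:L(t)=\ell\}$ is unbounded $\mathsf P_i$-a.s. for every $i$. It is called *transient* if this set is bounded $\mathsf P_i$-a.s. for every $i$.

**Remark 2.1.** Let $\mathcal F_t$ be the history of the BMAP up to time $t$, together with the full service times of the customers who have arrived by then. Let $L_u(t)\le L(t)$ count the customers present at time $t$ who arrived after time $u$. Let $\sigma$ be a stopping time. By the strong Markov property of the BMAP, given $\mathcal F_\sigma$ and on $\{\sigma<\infty\}$, the process $\{L_\sigma(\sigma+t)\}$ has the law of $\{L(t)\}$ under $\mathsf P_{J(\sigma)}$.

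Inequalities between vectors or matrices are elementwise. The letters $c$ and $C$ denote positive finite constants, which may depend on the model and the state but not on time. We write $f\asymp g$ if $cg\le f\le Cg$.

## 3 Recurrence Condition

For a matrix $\boldsymbol X$ with nonnegative off-diagonal elements, let $r(\boldsymbol X)$ be its Perron–Frobenius eigenvalue, that is, its largest real eigenvalue. Define
$$
\boldsymbol A(s)=\boldsymbol D(0)+\sum_{k=1}^\infty G(s)^k\boldsymbol D(k),\qquad
\theta(s)=-r(\boldsymbol A(s)),\qquad \Theta(t)=\int_0^t\theta(s)\,ds. \tag{3.1}
$$
The matrix $\boldsymbol A(s)$ increases to $\boldsymbol D$ as $s\to\infty$, and $\theta$ is nonincreasing with values in $[0,q]$. We also define
$$
M(x,t)=\sum_{k=1}^\infty\lambda(k)\int_0^t\bigl(k\overline G(s)\bigr)^xG(s)^k\,ds,\qquad x\ge1, \tag{3.2}
$$
$$
w(x,t)=\begin{cases}\max\{1,M(1,t)\}^x,&0\le x<1,\\ \max\{1,\,M(1,t)^x,\,M(x,t)\},&x\ge1.\end{cases} \tag{3.3}
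$$
These quantities are finite because $G(s)^k\le \mathrm e^{-k\overline G(s)}$.

Our first main result is the following test.

**Theorem 3.1.** *A state $\ell\in\mathbb Z_+$ is recurrent if*
$$
\Phi(\ell):=\int_0^\infty w(\ell,t)\,\mathrm e^{-\Theta(t)}\,dt
$$
*is infinite, and it is transient otherwise. With $\min\emptyset=\infty$, we have*
$$
\liminf_{t\to\infty}L(t)=\min\{\ell\in\mathbb Z_+:\Phi(\ell)=\infty\}\quad\text{a.s.}
$$

For single Poisson arrivals of rate $\lambda$, we have $\Theta(t)=\lambda\int_0^t\overline G(s)ds$ and $w(\ell,t)\asymp(1+\Theta(t))^\ell$. Theorem 3.1 then reduces to [11, Theorem 1].

We begin with two lemmas.

**Lemma 3.1.** *For each $t$, the function $x\mapsto\log w(x,t)$ is convex and nondecreasing on $[0,\infty)$ and vanishes at $0$. In particular,*
$$
w(x,t)\,w(y,t)\le w(x+y,t),\qquad x,y\ge0. \tag{3.4}
$$

*Proof.* If $M(1,t)=0$, then $w(\cdot,t)\equiv1$. Otherwise $\log M(\cdot,t)$ is convex by Hölder's inequality. Put $a=\log\max\{1,M(1,t)\}$. On $[1,\infty)$, the function
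$$
\log w(x,t)-ax=\max\{0,\ \log M(x,t)-ax\}
$$
is convex, nonnegative and zero at $x=1$. Its extension by zero to $[0,1]$ is therefore convex and nondecreasing. Finally, a convex function vanishing at $0$ is superadditive. ∎

**Lemma 3.2.**

(a) *For each $\ell$, we have $\mathsf P_i(L(t)\le\ell)\asymp w(\ell,t)\mathrm e^{-\Theta(t)}$, uniformly in $t\ge0$ and $i\in\mathbb D$.*

(b) *There is $t_*>0$ such that $\mathsf P_i(L(t_*)=\ell)>0$ for all $i$ and $\ell$.*

Lemma 3.2 is proved in Appendix A. We now prove the two halves of Theorem 3.1, which together also give the formula for the lower limit.

### 3.1 Sufficient Condition

Suppose that $\Phi(\ell)=\infty$. Let $Z(t)$ be the Lebesgue measure of $\{u\le t:L(u)\le\ell\}$, and put $H(t)=\int_0^tw(\ell,u)\mathrm e^{-\Theta(u)}du$. For $u<v$, Remark 2.1 gives
$$
\mathsf P_i(L(u)\le\ell,\,L(v)\le\ell)\le \mathsf P_i(L(u)\le\ell)\,\max_j\mathsf P_j(L(v-u)\le\ell).
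$$
Lemma 3.2(a) thus yields $\mathsf E_iZ(t)\ge cH(t)$ and $\mathsf E_iZ(t)^2\le CH(t)^2$. By the Paley–Zygmund inequality,
$$
\mathsf P_i\bigl(Z(t)\ge cH(t)/2\bigr)\ge p
$$
for some $p>0$ independent of $i$ and $t$. Since $H(t)\to\infty$, we obtain $\mathsf P_i(Z(\infty)=\infty)\ge p$. Hence each of the stopping times
$$
\sigma_n=\inf\{t\ge n:L(t)\le\ell\},\qquad n\in\mathbb N,
$$
is finite with probability at least $p$.

On $\{\sigma_n<\infty\}$, consider the customers present at time $\sigma_n$ who will still be present at time $\sigma_n+t_*$. Their number is $\mathcal F_{\sigma_n}$-measurable and at most $\ell$. By Remark 2.1 and Lemma 3.2(b),
$$
\mathsf P_i\bigl(\sigma_n<\infty,\ L(\sigma_n+t_*)=\ell\bigr)\ge p':=p\min_{j\in\mathbb D,\ 0\le m\le\ell}\mathsf P_j(L(t_*)=m)>0.
$$
Let $E$ be the event that $\{t:L(t)=\ell\}$ is unbounded. Letting $n\to\infty$ gives $\mathsf P_i(E)\ge p'$ for all $i$.

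For fixed $u$, we have $L(t)=L_u(t)$ for all large $t$. Therefore $\mathsf P_i(E\mid\mathcal F_u)=\mathsf P_{J(u)}(E)\ge p'$. Letting $u\to\infty$ and applying Lévy's zero–one law, we conclude that $\mathsf P_i(E)=1$. ∎

### 3.2 Necessary Condition

Suppose that $\Phi(\ell)<\infty$. Given $\sigma_n<n+1$, there is no arrival in $(\sigma_n,\sigma_n+1]$ with probability at least $\mathrm e^{-q}$. In that case $L(t)\le\ell$ throughout this interval. Hence
$$
\mathrm e^{-q}\,\mathsf P_i(\sigma_n<n+1)\le\int_n^{n+2}\mathsf P_i(L(t)\le\ell)\,dt.
$$
The right-hand side is summable in $n$ by Lemma 3.2(a). By the Borel–Cantelli lemma, $\{t:L(t)\le\ell\}$ is a.s. bounded. ∎

### 3.3 Exponential Service Times

Let $\overline G(s)=\mathrm e^{-\mu s}$. Then $\{(L(t),J(t))\}$ is an irreducible Markov chain. By [13, Theorem 3.1], it is positive recurrent if and only if $\sum_k\lambda(k)\log k<\infty$. The next result completes its classification.

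**Corollary 3.1.** *Let $\overline G(s)=\mathrm e^{-\mu s}$ and $\theta_k=-r(\boldsymbol D(0)+\dots+\boldsymbol D(k))$. The chain $\{(L(t),J(t))\}$ is recurrent if and only if*
$$
\sum_{n=1}^\infty\frac1n\exp\Bigl\{-\frac1\mu\sum_{k=1}^n\frac{\theta_k}{k}\Bigr\}=\infty.
$$

*Proof.* The chain is recurrent exactly when $\Phi(0)=\infty$. We have $1-(1-\mathrm e^{-y})^k\le k\mathrm e^{-y}$ and $(1-\mathrm e^{-y})^k\le \mathrm e^y/k$. Using the first bound for $y\ge\log k$ and the second for $y<\log k$, we get
$$
\int_0^\infty\bigl|G(s)^k-1_{\{k\le \mathrm e^{\mu s}\}}\bigr|\,ds\le 2/\mu.
$$
Thus $\boldsymbol A(s)-\sum_{0\le k\le \mathrm e^{\mu s}}\boldsymbol D(k)$ is absolutely integrable. Both matrices tend to $\boldsymbol D$, and $r$ is Lipschitz near $\boldsymbol D$ (Appendix A, Step 1). Therefore
$$
\Theta(t)=\int_0^t\theta_{\lfloor \mathrm e^{\mu s}\rfloor}\,ds+O(1). \tag{3.5}
$$
The interval on which $\lfloor \mathrm e^{\mu t}\rfloor=n$ has length $\mu^{-1}\log(1+1/n)$. On it, (3.5) equals $\mu^{-1}\sum_{k\le n}\theta_k/k+O(1)$. Summing over these intervals proves the claim. ∎

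**Remark 3.1.** Unlike stability, recurrence is not determined by $\mu$ and the mean rates $\lambda(k)$. Take $\mu=1$ and i.i.d. batch sizes distributed as $B$, and put $p(s)=\mathsf P(\log B>s)$. For Poisson epochs of rate one, the integrand in (3.5) is $p(s)$. For Erlang-2 interarrival times of mean one, it is
$$
2-2\sqrt{1-p(s)}\ \ge\ p(s)+p(s)^2/4.
$$
Starting from $\varepsilon_1=1$ and $t_0=0$, define
$$
\tau_n=\log\lceil\exp(\varepsilon_n^{-2})\rceil,\qquad t_n=t_{n-1}+\tau_n,\qquad \varepsilon_{n+1}=\varepsilon_n\mathrm e^{-\varepsilon_n\tau_n}.
$$
Let $B$ equal the integer $\mathrm e^{t_n}$ with probability $\varepsilon_n-\varepsilon_{n+1}$. Then $p=\varepsilon_n$ on $[t_{n-1},t_n)$, and $\exp\{-\int_0^{t_{n-1}}p(s)ds\}=\varepsilon_n$. This interval contributes at least $c$ to $\Phi(0)$ in the Poisson case, and at most $C\mathrm e^{-n/4}$ in the Erlang case. The first queue is recurrent and the second is transient.

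## 4 Solidarity Condition

We say that *solidarity* holds if all states are recurrent or all states are transient. Let
$$
R(s)=\frac1{\overline G(s)}\int_s^\infty\overline G(u)\,du
$$
be the mean residual life of the service time.

**Theorem 4.1.** *Suppose that $G$ satisfies (2.1) and has finite mean.*

(a) *If $\sup_sR(s)<\infty$, then solidarity holds for every BMAP. The states are recurrent if and only if $\int_0^\infty \mathrm e^{-\Theta(t)}dt=\infty$.*

(b) *If $\sup_sR(s)=\infty$, then for every $m\in\mathbb N$ there is a batch Poisson arrival process for which $\liminf_{t\to\infty}L(t)=m$ a.s.*

Phase-type distributions fall under (a). Lognormal distributions and Pareto distributions with finite mean fall under (b). So does the distribution with $\overline G(s)=\mathrm e^{-n^2}$ on $[(n-1)^2,n^2)$, although it satisfies $\overline G(s)\le \mathrm e^{-s}$. A light tail therefore does not imply solidarity.

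### 4.1 Sufficient Condition

We prove (a). Let $R^*=\sup_sR(s)$. For $u>0$, put $s_u=\inf\{s\ge0:\overline G(s)\le u\}$. By right continuity, $\int_{s_u}^\infty\overline G(s)ds\le R^*u$. Hence the set $\{s:u/2<\overline G(s)\le u\}$ has Lebesgue measure at most $2R^*$.

Applying this with $u=2^n/k$, $n\in\mathbb Z$, we obtain, for $x\ge1$,
$$
\int_0^\infty\bigl(k\overline G(s)\bigr)^xG(s)^k\,ds\le2R^*\sum_{n\in\mathbb Z}2^{nx}\exp\{-2^{n-1}\}<\infty.
$$
The bound does not depend on $k$. Thus $w(\ell,\cdot)$ is bounded for each $\ell$, and $\Phi(\ell)$ is finite exactly when $\Phi(0)$ is. ∎

### 4.2 Necessary Condition

We prove (b) by thinning a very heavy input repeatedly, until state $m-1$ is only barely transient.

Fix $m\in\mathbb N$. A subscript $\rho$ refers to the batch Poisson process with summable batch rates $\rho(k)\ge0$. Thus
$$
\Theta_\rho(t)=\sum_k\rho(k)\int_0^t\bigl(1-G(s)^k\bigr)ds,
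$$
and both $\Theta_\rho$ and $M_\rho$ are linear in $\rho$. For $x\ge1$ and $y=k\overline G(s)$,
$$
y^xG(s)^k\le y^x\mathrm e^{-y}\le C_x(1-\mathrm e^{-y})\le C_x\bigl(1-G(s)^k\bigr).
$$
Consequently,
$$
M_\rho(x,t)\le C_x\Theta_\rho(t). \tag{4.1}
$$
Put $f_\rho(t)=w_\rho(m-1,t)\mathrm e^{-\Theta_\rho(t)}$. Applying (4.1) to $\rho$ and to $\rho-\rho'$ gives the following two facts, with constants depending only on $m$:
$$
\mathrm e^{-\Theta_\rho(t)}\le f_\rho(t)\le C\mathrm e^{-\Theta_\rho(t)/2}, \tag{4.2}
$$
$$
f_{\rho'}(t)\asymp f_\rho(t)\qquad\text{if }\rho'\le\rho\text{ and }\Theta_\rho(t)-\Theta_{\rho'}(t)\le1. \tag{4.3}
$$

*Step 1: the initial input.* Let $h(k)=\int_0^\infty k\overline G(u)G(u)^kdu$, which is finite because $G$ has finite mean. If $\overline G(s)\le1/2$ and $k=\lfloor1/\overline G(s)\rfloor$, then $k\overline G(s)\ge1/2$ and $G(s)^k\ge1/4$. Hence $h(k)\ge R(s)/8$. Since $R$ is bounded on $\{s:\overline G(s)>1/2\}$, it follows that $\limsup_{k\to\infty}h(k)=\infty$.

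We can therefore choose $k_1<k_2<\cdots$ such that
$$
G(4^n)^{k_n}\le1/2,\qquad h(k_n)\ge2^n.
$$
Set $\rho_1(k_n)=2^{-n}$, and $\rho_1(k)=0$ for all other $k$. The two inequalities imply, respectively,
$$
\Theta_{\rho_1}(t)\ge\sqrt t/4\quad(t\ge4),\qquad M_{\rho_1}(1,\infty)=\infty. \tag{4.4}
$$

Call $\rho$ *admissible* if $0\le\rho\le\rho_1$ and, for some $a>0$, we have $\rho(k)=a\rho_1(k)$ for all large $k$. Because $G$ has finite mean, each single batch size contributes a bounded amount to $\Theta_\rho$ and $M_\rho(1,\cdot)$. By (4.4), every admissible $\rho$ therefore satisfies
$$
\int_0^\infty \mathrm e^{-\Theta_\rho(t)/2}dt<\infty,\qquad M_\rho(1,\infty)=\infty. \tag{4.5}
$$

*Step 2: thinning.* Put $T_0=N_0=0$, and suppose that an admissible $\rho_n$ has been constructed. By (4.2) and (4.5), there is $T_n>T_{n-1}+1$ such that
$$
\int_{T_n}^\infty f_{\rho_n}(t)\,dt<2^{-n},\qquad M_{\rho_n}(1,T_n)>2^n. \tag{4.6}
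$$
For $a\in[0,1]$, let $\rho_n^a$ be obtained from $\rho_n$ by multiplying the terms with $k>N_n$ by $a$. Here $N_n>N_{n-1}$ is chosen so large that
$$
\Theta_{\rho_n}(T_n)-\Theta_{\rho_n^0}(T_n)\le2^{-n},\qquad M_{\rho_n^0}(1,T_n)\ge2^n. \tag{4.7}
$$

The function $a\mapsto\int_{T_n}^\infty f_{\rho_n^a}(t)dt$ is continuous on $(0,1]$, by (4.2), (4.5) and dominated convergence. It is less than $2^{-n}$ at $a=1$. It tends to infinity as $a\downarrow0$, by Fatou's lemma and the boundedness of $\Theta_{\rho_n^0}$. Hence there is $a\in(0,1)$ for which the admissible sequence $\rho_{n+1}:=\rho_n^a$ satisfies
$$
\int_{T_n}^\infty f_{\rho_{n+1}}(t)\,dt=2^{-n}. \tag{4.8}
$$

*Step 3: the limit.* Let $\rho$ be the decreasing limit of the $\rho_n$. It agrees with $\rho_n$ for $k\le N_n$, so (4.7) gives $M_\rho(1,T_n)\ge2^n$. In particular $\rho\ne0$. For $t\le T_{n+1}$, (4.7) also gives
$$
\Theta_{\rho_{n+1}}(t)-\Theta_\rho(t)\le\sum_{j>n}2^{-j}\le1.
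$$
By (4.8), and (4.6) at stage $n+1$, the integral of $f_{\rho_{n+1}}$ over $[T_n,T_{n+1}]$ lies between $2^{-n-1}$ and $2^{-n}$. Thus (4.3) yields
$$
\int_{T_n}^{T_{n+1}}f_\rho(t)\,dt\asymp2^{-n}
$$
uniformly in $n$, and so $\Phi_\rho(m-1)<\infty$.

On the other hand, (3.4) gives $w_\rho(m,t)\ge2^nw_\rho(m-1,t)$ for $t\ge T_n$. Hence $\Phi_\rho(m)=\infty$. Since $\Phi_\rho$ is nondecreasing, Theorem 3.1 shows that $\liminf_{t\to\infty}L(t)=m$ a.s. ∎

**Remark 4.1.** The finite mean cannot simply be dropped in (b). If $\overline G(s)\ge s^{-1/2}$ for large $s$, then (4.2) shows that every batch Poisson input makes all states transient.

## 5 Extension to multiclass case

We now take the multiclass BMAP of [13], with classes $\nu=1,\dots,K$. The nonnegative matrix $\boldsymbol D_\nu(k)$ contains the rates of the transitions that bring $k$ customers of class $\nu$. The generator $\boldsymbol D=\boldsymbol D(0)+\sum_{\nu,k}\boldsymbol D_\nu(k)$ is irreducible, and every class has a positive arrival rate. All service times are independent of each other and of the arrivals. Those of class $\nu$ have a distribution $G_\nu$ satisfying (2.1). We call this the MBMAP$_K$/G$_K$/∞ queue.

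Let $\boldsymbol L(t)\in\mathbb Z_+^K$ be the vector of class counts. Recurrence and transience of a state are defined as before. Define $\theta$ and $\Theta$ as in (3.1), now with
$$
\boldsymbol A(s)=\boldsymbol D(0)+\sum_{\nu=1}^K\sum_{k=1}^\infty G_\nu(s)^k\boldsymbol D_\nu(k).
$$
Define $M_\nu$ and $w_\nu$ by (3.2) and (3.3), using $G_\nu$ and $\lambda_\nu(k)=\boldsymbol\varpi\boldsymbol D_\nu(k)\boldsymbol e$. For $\boldsymbol x\in\mathbb R_+^K$, put
$$
w(\boldsymbol x,t)=\prod_{\nu=1}^Kw_\nu(x_\nu,t),\qquad
\Phi(\boldsymbol x)=\int_0^\infty w(\boldsymbol x,t)\,\mathrm e^{-\Theta(t)}\,dt.
$$

**Theorem 5.1.** *A state $\boldsymbol\ell\in\mathbb Z_+^K$ is recurrent if $\Phi(\boldsymbol\ell)=\infty$ and transient otherwise. If every $G_\nu$ has bounded mean residual life, then solidarity holds.*

*Proof.* Appendix A proves Lemma 3.2 for $K$ classes. Sections 3.1 and 3.2 then apply word for word, with elementwise inequalities between states. The last assertion follows by applying the bound of Section 4.1 to each $M_\nu$. ∎

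We call $\mathcal C\subset\mathbb R_+^K$ a *lower set* if $\boldsymbol x\in\mathcal C$ and $\boldsymbol0\le\boldsymbol y\le\boldsymbol x$ imply $\boldsymbol y\in\mathcal C$. The empty set is allowed.

**Theorem 5.2.** *For $\mathbb T\subset\mathbb Z_+^K$, the following are equivalent.*

(i) *$\mathbb T$ is the set of transient states of some MBMAP$_K$/G$_K$/∞ queue.*

(ii) *$\mathbb T=\mathcal C\cap\mathbb Z_+^K$ for some convex lower set $\mathcal C\subset\mathbb R_+^K$.*

(iii) *$\mathbb T$ is the set of transient states of a $K$-class queue with independent batch Poisson inputs and a common service time distribution satisfying $0<\overline G(s)\le \mathrm e^{-s}$ for all $s\ge0$.*

For example, if $(2,0)$ and $(0,2)$ are transient in a two-class queue, then so is $(1,1)$. In contrast, $(1,1)$ can be transient while $(2,0)$ and $(0,2)$ are both recurrent.

*Proof.* Clearly (iii) implies (i). By Lemma 3.1, $w(\boldsymbol x,t)$ is log-convex and nondecreasing in $\boldsymbol x$. Hölder's inequality then shows that $\{\boldsymbol x:\Phi(\boldsymbol x)<\infty\}$ is a convex lower set. Thus (i) implies (ii), by Theorem 5.1.

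Now assume (ii). The two extreme cases are obtained with $\overline G(s)=\mathrm e^{-s}$. Single arrivals make $\Theta$ bounded and give $\mathbb T=\emptyset$. Batch rates chosen to satisfy the first inequality of (4.4) give $\mathbb T=\mathbb Z_+^K$.

In the remaining case, let $\boldsymbol\ell_1,\boldsymbol\ell_2,\dots$ list the points of $\mathbb T$, with repetitions allowed. Let $\boldsymbol p_1,\boldsymbol p_2,\dots$ list the points of $\mathbb Z_+^K\setminus\mathbb T$, each infinitely often. We write $|\boldsymbol y|=\sum_\nu y_\nu$ and $\boldsymbol y^{\boldsymbol\ell}=\prod_\nu y_\nu^{\ell_\nu}$.

*Step 1: a curve that detects $\mathbb T$.* By (ii), $\boldsymbol p_n$ does not belong to the closed convex set $\operatorname{conv}\{\boldsymbol\ell_1,\dots,\boldsymbol\ell_n\}-\mathbb R_+^K$. Strict separation gives $\boldsymbol u_n\ge\boldsymbol0$ with $\boldsymbol u_n\cdot(\boldsymbol p_n-\boldsymbol\ell_j)>0$ for $j\le n$. After a small perturbation, all elements of $\boldsymbol u_n$ are positive.

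Start from $\boldsymbol y_0=\boldsymbol0$ and $\varepsilon_1=1$. At stage $n$, put $y_{n,\nu}=\exp(z_nu_{n,\nu})$, with $z_n$ so large that
$$
y_{n,\nu}\ge y_{n-1,\nu}+1\quad\text{for all }\nu,\qquad
\boldsymbol y_n^{\boldsymbol\ell_j-\boldsymbol p_n}\le2^{-n}\quad\text{for }j\le n, \tag{5.1}
$$
$$
\varepsilon_{n+1}:=\boldsymbol y_n^{\boldsymbol p_n}\mathrm e^{-|\boldsymbol y_n|}\le\frac{\varepsilon_n}{4|\boldsymbol y_n|}. \tag{5.2}
$$
Set $t_0=1$ and $t_n=t_{n-1}+(|\boldsymbol y_n|-|\boldsymbol y_{n-1}|)/\varepsilon_n$, so that $t_n\to\infty$. Let $\boldsymbol y(t)$ vanish on $[0,1]$ and interpolate linearly between the values $\boldsymbol y(t_n)=\boldsymbol y_n$. The slope $\varepsilon_{n,\nu}$ of $y_\nu(t)$ on $[t_{n-1},t_n)$ lies between $\varepsilon_n/|\boldsymbol y_n|$ and $\varepsilon_n$. By (5.2),
$$
\varepsilon_{n+1,\nu}\le\varepsilon_{n,\nu}/4. \tag{5.3}
$$

For $n\ge1$ and $t\in[t_n,t_{n+1}]$, put $v=\varepsilon_{n+1}(t-t_n)$. The range of $v$ contains $[0,1]$. Moreover, $|\boldsymbol y(t)|=|\boldsymbol y_n|+v$ and $\boldsymbol y_n\le\boldsymbol y(t)\le(1+v)\boldsymbol y_n$. For fixed $\boldsymbol\ell$, it follows that, uniformly in $n$,
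$$
\int_{t_n}^{t_{n+1}}\boldsymbol y(t)^{\boldsymbol\ell}\mathrm e^{-|\boldsymbol y(t)|}dt
\asymp\frac{\boldsymbol y_n^{\boldsymbol\ell}\,\mathrm e^{-|\boldsymbol y_n|}}{\varepsilon_{n+1}}
=\boldsymbol y_n^{\boldsymbol\ell-\boldsymbol p_n}.
$$
If $\boldsymbol\ell\in\mathbb T$, the last expression is at most $2^{-n}$ for all large $n$. Otherwise it equals one infinitely often. Hence
$$
\int_{t_1}^\infty\boldsymbol y(t)^{\boldsymbol\ell}\mathrm e^{-|\boldsymbol y(t)|}dt<\infty\iff\boldsymbol\ell\in\mathbb T. \tag{5.4}
$$

*Step 2: the queue.* Put $\delta_n=2^{-n}/t_n$ and $k_0=1$. Choose integers $k_n\ge\max\{\mathrm e^{t_n},\,k_{n-1}/\delta_n\}$, and define
$$
\overline G(s)=\mathrm e^{-s}\ \text{ on }[0,1),\qquad \overline G(s)=1/k_n\ \text{ on }[t_{n-1},t_n).
$$
This is the tail of a distribution, and $0<\overline G(s)\le \mathrm e^{-s}$.

Only the batch sizes $k_1,k_2,\dots$ are used. With $\beta=1/(\mathrm e-1)$, put
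$$
\Lambda_{n,\nu}=(1+\beta)\sum_{j=0}^\infty(-\beta)^j\varepsilon_{n+j,\nu},\qquad
\lambda_\nu(k_n)=\Lambda_{n,\nu}-\Lambda_{n+1,\nu}.
$$
The series is alternating with terms of decreasing size, so $0\le\Lambda_{n,\nu}\le2\varepsilon_{n,\nu}$. The identity $\Lambda_{n,\nu}+\beta\Lambda_{n+1,\nu}=(1+\beta)\varepsilon_{n,\nu}$ gives
$$
\lambda_\nu(k_n)=(1+\beta)(\varepsilon_{n,\nu}-\Lambda_{n+1,\nu}).
$$
Using (5.3) and $(1+\beta)^{-1}=1-\mathrm e^{-1}$, we obtain
$$
\tfrac12\varepsilon_{n,\nu}\le\lambda_\nu(k_n)\le2\varepsilon_{n,\nu},\qquad
(1-\mathrm e^{-1})\lambda_\nu(k_n)+\sum_{j>n}\lambda_\nu(k_j)=\varepsilon_{n,\nu}. \tag{5.5}
$$
In particular, the batch rates are positive and summable.

*Step 3: evaluation of the test.* Fix $x\ge1$ and let $s\in[t_{n-1},t_n)$. The number $k_j\overline G(s)$ is at most $\delta_n$ for $j<n$, equals one for $j=n$, and is at least $1/\delta_n$ for $j>n$. Also $1/k_n\le\delta_n$. Up to errors $O(\delta_n)$ that are uniform in $j$ and $s$, we therefore have the following values.

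| | $j<n$ | $j=n$ | $j>n$ |
|---|---|---|---|
| $1-G(s)^{k_j}$ | $0$ | $1-\mathrm e^{-1}$ | $1$ |
| $(k_j\overline G(s))^xG(s)^{k_j}$ | $0$ | $\mathrm e^{-1}$ | $0$ |

The errors are integrable in $s$ because $\sum_nt_n\delta_n<\infty$. Thus (5.5) gives
$$
\Theta(t)=|\boldsymbol y(t)|+O(1),\qquad 1+M_\nu(x,t)\asymp1+y_\nu(t).
$$
Consequently $w(\boldsymbol\ell,t)\asymp\boldsymbol y(t)^{\boldsymbol\ell}$ for $t\ge t_1$. By (5.4) and Theorem 5.1, the set of transient states is $\mathbb T$. ∎

## 6 Conclusions

We have classified the states of single-class and multiclass BMAP/G/∞ queues with finitely many phases and service times of unbounded support. Among such service time distributions with finite mean, solidarity for all inputs is equivalent to a bounded mean residual life. In general, the transient states are the lattice points of a convex lower set, and every such set occurs.

The construction in Theorem 5.2 chooses the service time distribution to suit the set. We do not know whether every convex lower set can be obtained from prescribed distributions with finite mean and unbounded mean residual life. Theorem 4.1 settles the nontrivial cases of this question for one class.

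## References

[1] G. Alsmeyer, D. Buraczewski and A. Iksanov. Null recurrence and transience of random difference equations in the contractive case. arXiv:1612.02148, 2016.

[2] T. D. Cong. On the M$^X$/G/∞ queue with heterogeneous customers in a batch. *J. Appl. Probab.* 31 (1994), 280–286.

[3] P. J. Fitzsimmons, B. Fristedt and L. A. Shepp. The set of real numbers left uncovered by random covering intervals. *Z. Wahrsch. Verw. Gebiete* 70 (1985), 175–189.

[4] S. Gallo and N. L. Garcia. Discrete one-dimensional coverage process on a renewal process. arXiv:1511.05637, 2015.

[5] N. Levinson. The asymptotic nature of solutions of linear systems of differential equations. *Duke Math. J.* 15 (1948), 111–126.

[6] J. Li, A. Chen and A. G. Pakes. Asymptotic properties of the Markov branching process with immigration. *J. Theoret. Probab.* 25 (2012), 122–143.

[7] D. M. Lucantoni. New results on the single server queue with a batch Markovian arrival process. *Stochastic Models* 7 (1991), 1–46.

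[8] B. B. Mandelbrot. Renewal sets and random cutouts. *Z. Wahrsch. Verw. Gebiete* 22 (1972), 145–157.

[9] H. Masuyama and T. Takine. Analysis of an infinite-server queue with batch Markovian arrival streams. *Queueing Systems* 42 (2002), 269–296.

[10] S. Mehra and P. G. Taylor. Open networks of infinite server queues with non-homogeneous multivariate batch Poisson arrivals. arXiv:2303.16120, 2023.

[11] S. Popov. On transience of M/G/∞ queues. arXiv:2406.03517, 2024.

[12] L. A. Shepp. Covering the line with random intervals. *Z. Wahrsch. Verw. Gebiete* 23 (1972), 163–170.

[13] M. Yajima, T. Phung-Duc and H. Masuyama. The stability condition of BMAP/M/∞ queues. arXiv:1612.06545, 2016.

[14] M. P. W. Zerner. Recurrence and transience of contractive autoregressive processes and related Markov chains. *Electron. J. Probab.* 23 (2018), no. 27.

## A Proof of Lemma 3.2

We work with $K$ classes, in the notation of Section 5.

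*Step 1: a matrix estimate.* For $0\le a\le b$, let $\boldsymbol U(a,b)$ solve
$$
\boldsymbol U(a,b)=\boldsymbol I+\int_a^b\boldsymbol A(s)\boldsymbol U(a,s)\,ds.
$$
Then $\boldsymbol U(a,b)=\boldsymbol U(u,b)\boldsymbol U(a,u)$ for $a\le u\le b$. Since $\boldsymbol A(s)+q\boldsymbol I$ is nonnegative, $\boldsymbol U$ is nonnegative and depends monotonically on $\boldsymbol A(\cdot)$. We claim that
$$
\boldsymbol U(a,b)\boldsymbol e\asymp \mathrm e^{-(\Theta(b)-\Theta(a))}\boldsymbol e,\qquad0\le a\le b. \tag{A.1}
$$
The proof is an elementary form of Levinson's bounded-variation principle [5].

The eigenvalue $0$ of $\boldsymbol D$ is simple, with right eigenvector $\boldsymbol e$. On a small neighborhood $\mathcal N$ of $\boldsymbol D$, it therefore continues to a Lipschitz eigenvalue with a Lipschitz eigenvector $\boldsymbol v(\boldsymbol X)$, where $\boldsymbol e/2\le\boldsymbol v(\boldsymbol X)\le2\boldsymbol e$. If $\boldsymbol X$ has nonnegative off-diagonal elements, this eigenvalue is $r(\boldsymbol X)$, because the eigenvector is positive.

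Let $\|\cdot\|$ be the sum of the absolute values of the elements of a matrix. For some constant $\kappa$,
$$
\boldsymbol v(\boldsymbol X)\le \mathrm e^{\kappa\|\boldsymbol X-\boldsymbol Y\|}\boldsymbol v(\boldsymbol Y),\qquad\boldsymbol X,\boldsymbol Y\in\mathcal N. \tag{A.2}
$$
Fix $s_0$ such that, for all $s\ge s_0$, the matrix $\boldsymbol A(s)$ is irreducible and belongs to $\mathcal N$, and $G_\nu(s)\ge1/2$ for every $\nu$.

Let $s_0\le a=u_0<\dots<u_n=b$, and put $\Delta_j=u_{j+1}-u_j$. Apply the product
$$
\boldsymbol\Pi=\exp\{\Delta_{n-1}\boldsymbol A(u_{n-1})\}\cdots\exp\{\Delta_0\boldsymbol A(u_0)\}
$$
to $\boldsymbol v(\boldsymbol A(u_0))$, and use (A.2) to change the eigenvector between consecutive factors. By monotonicity,
$$
\sum_j\|\boldsymbol A(u_{j+1})-\boldsymbol A(u_j)\|\le\|\boldsymbol D-\boldsymbol D(0)\|.
$$
Hence $\boldsymbol\Pi\boldsymbol e\asymp\exp\{-\sum_j\Delta_j\theta(u_j)\}\boldsymbol e$, with constants independent of $a$, $b$ and the partition.

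As the mesh tends to zero, the step approximations of $\boldsymbol A$ and $\theta$ converge in $L^1(a,b)$. By Gronwall's inequality, $\boldsymbol\Pi\to\boldsymbol U(a,b)$. This proves (A.1) for $a\ge s_0$. For $b\le s_0$, it follows from $\mathrm e^{-qs_0}\boldsymbol e\le\boldsymbol U(a,b)\boldsymbol e\le\boldsymbol e$. The remaining case follows by factoring at $s_0$.

For $a\ge s_0$, irreducibility gives $\boldsymbol U(a,a+1)\ge\exp\{\boldsymbol A(s_0)\}\ge c\,\boldsymbol e\boldsymbol e^\top$. Combining this with (A.1) for $\boldsymbol U(a+1,b)$, we get
$$
\boldsymbol U(a,b)\ge c\,\mathrm e^{-(\Theta(b)-\Theta(a))}\boldsymbol e\boldsymbol e^\top,\qquad a\ge s_0,\ b\ge a+1. \tag{A.3}
$$

*Step 2: decomposition by surviving batches.* Fix $t$. A batch has *type* $\alpha=(\nu,j)$, with $j\ge1$, if it belongs to class $\nu$ and exactly $j$ of its customers are present at time $t$. At time $t-s$, such batches arrive with rate matrix
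$$
\boldsymbol A_\alpha(s)=\sum_{k\ge j}\binom kj\overline G_\nu(s)^jG_\nu(s)^{k-j}\boldsymbol D_\nu(k).
$$
Between their arrivals, the phase evolves according to $\boldsymbol A(s)$. This is the usual time-dependent thinning for infinite-server queues; compare [9].

Let $\mathbb S$ be the finite set of sequences of types, including the empty sequence, that contain at most $\ell_\nu$ surviving customers of class $\nu$ for each $\nu$. Then $\mathsf P_i(\boldsymbol L(t)\le\boldsymbol\ell)$ is the $i$th element of
$$
\sum_{(\alpha_1,\dots,\alpha_n)\in\mathbb S}\ \int_{0<s_1<\dots<s_n<t}
\boldsymbol U(s_n,t)\boldsymbol A_{\alpha_n}(s_n)\cdots\boldsymbol U(s_1,s_2)\boldsymbol A_{\alpha_1}(s_1)\boldsymbol U(0,s_1)\boldsymbol e\,ds_1\cdots ds_n, \tag{A.4}
$$
where the empty sequence contributes $\boldsymbol U(0,t)\boldsymbol e$. Put
$$
a_\alpha(s)=\boldsymbol\varpi\boldsymbol A_\alpha(s)\boldsymbol e\le q,\qquad
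I_\alpha=\int_0^ta_\alpha(s)\,ds,\qquad
W=\sum_{(\alpha_1,\dots,\alpha_n)\in\mathbb S}I_{\alpha_1}\cdots I_{\alpha_n}.
$$

For the upper bound, note that $\boldsymbol A_\alpha(s)\boldsymbol e\le Ca_\alpha(s)\boldsymbol e$, since $\boldsymbol\varpi$ is positive. Applying this and (A.1) from right to left bounds (A.4) above by $CW\mathrm e^{-\Theta(t)}\boldsymbol e$.

For the lower bound, restrict $s_1,\dots,s_n$ to $[s_0,t-1]$, with mutual distances at least one. We have $\boldsymbol e^\top\boldsymbol A_\alpha(s)\boldsymbol e\ge a_\alpha(s)$. By (A.1) and (A.3), the integrand is then at least
$$
c\,\mathrm e^{-\Theta(t)}\prod_{h=1}^na_{\alpha_h}(s_h)\,\boldsymbol e.
$$
Since $\mathbb S$ is closed under permutations, the ordering of the variables can be removed at the cost of a factor $1/n!$, where $n\le|\boldsymbol\ell|$. When we integrate one variable at a time, each is excluded from a subset of $[0,t]$ of measure at most $s_0+1+2|\boldsymbol\ell|$. With $\gamma=q(s_0+1+2|\boldsymbol\ell|)$, it follows that (A.4) is at least
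$$
c\,\mathrm e^{-\Theta(t)}\sum_{(\alpha_1,\dots,\alpha_n)\in\mathbb S}\ \prod_{h=1}^n(I_{\alpha_h}-\gamma)^+\,\boldsymbol e.
$$
Now $I_\alpha\le(I_\alpha-\gamma)^++\gamma$, and $\mathbb S$ is closed under deletion of terms. Expanding the products in $W$ shows that the last sum is at least $cW$. Therefore
$$
\mathsf P_i(\boldsymbol L(t)\le\boldsymbol\ell)\asymp W\mathrm e^{-\Theta(t)}. \tag{A.5}
$$

*Step 3: comparison of $W$ and $w$.* Since $G_\nu(s)\ge1/2$ for $s\ge s_0$,
$$
I_{(\nu,j)}\le qs_0+2^jM_\nu(j,t)\le Cw_\nu(j,t).
$$
Lemma 3.1 then gives $W\le Cw(\boldsymbol\ell,t)$.

Conversely, $M_\nu(1,t)\le I_{(\nu,1)}$. For $k\ge j$ we have $k^j\le j^j\binom kj$, and for $k<j$ we have $(k\overline G_\nu(s))^j\le j^{j-1}k\overline G_\nu(s)$. Hence
$$
M_\nu(j,t)\le j^j\bigl(I_{(\nu,j)}+I_{(\nu,1)}\bigr).
$$
For $\ell_\nu\ge1$, this gives
$$
w_\nu(\ell_\nu,t)\le C\bigl(1+I_{(\nu,1)}^{\ell_\nu}+I_{(\nu,\ell_\nu)}\bigr).
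$$
Multiply these bounds over the classes with $\ell_\nu\ge1$ and expand. Every resulting monomial is a term of $W$, so $w(\boldsymbol\ell,t)\le CW$. Together with (A.5), this proves part (a).

*Step 4: proof of part (b).* Take $t_*=s_0+1$. From any initial phase, with positive probability, at least $\ell_\nu$ customers of each class $\nu$ arrive in $(0,1]$ and nobody arrives in $(1,t_*]$. Given the arrivals, these finitely many customers are present at time $t_*$ independently. By (2.1) and the choice of $s_0$, each is present with a probability in $(0,1/2]$. Hence $\mathsf P_i(\boldsymbol L(t_*)=\boldsymbol\ell)>0$. ∎
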